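# Minimax Rates for Online-Within-Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Online-Within-Online Meta-Learning framework of Denevi, Stamos, Ciliberto and Pontil, in which $T$ tasks of $n$ points are coupled by a jointly convex regularizer. For bounded meta-subgradients, their main theorem gives an average regret of order $\sqrt{\log n/n}+T^{-1/2}$. We show that the minimax rate of the framework is $n^{-1/2}+(nT)^{-1/4}$, and we attain it with a fully online method. The same rate is minimax for the transfer risk in the statistical setting. When the meta-norm is Euclidean, however, the statistical rate drops to $n^{-1/2}+n^{-1/3}T^{-1/6}$, while the adversarial rate does not change. The results extend to meta-subgradients that grow polynomially with the inverse regularization parameter. In each case, the upper and lower bounds agree up to absolute constants in all the parameters of the framework.

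## 1 Introduction

A learner facing a stream of related tasks pays once for learning each task and once for discovering what the tasks share. Meta-Learning theory seeks to quantify the second cost. In the Online-Within-Online (OWO) setting, both the tasks and their points arrive sequentially [1–6].

Denevi et al. [1] gave a general treatment of this setting. Task similarity is described by a regularizer $f(w,\theta)$, jointly convex in the predictor $w$ and the meta-parameter $\theta$, and two nested Mirror Descent algorithms learn $w$ and $\theta$. In their main result [1, Thm. 4], learning $\theta$ costs $T^{-1/2}$ per round when the meta-subgradients are bounded. It costs $T^{-1/4}$ when they scale as in feature learning. Neither term vanishes as the tasks get longer. Faster rates are known for particular regularizers but, to our knowledge, not for the general framework (see App. A).

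**Contributions.** We determine the optimal rate of the general framework. The table gives the term to be added to $n^{-1/2}$, where $p=1$ and $p=2$ are the two regimes just mentioned.

| | $p=1$ | $p=2$ |
|---|---|---|
| Bound of [1], adversarial or statistical | $T^{-1/2}$ | $T^{-1/4}$ |
| Minimax, adversarial (general or Euclidean meta-norm) | $(nT)^{-1/4}$ | $(nT)^{-1/6}$ |
| Minimax, statistical, general meta-norm | $(nT)^{-1/4}$ | $(nT)^{-1/6}$ |
| Minimax, statistical, Euclidean meta-norm | $n^{-1/3}T^{-1/6}$ | $n^{-1/4}T^{-1/8}$ |

First, we show that every admissible regularizer splits into an affine *centre* and a non-negative concave *shape*. Learning the two on different time scales improves [1, Thm. 4] polynomially when its meta-term dominates, and removes its logarithm otherwise. Second, we obtain the faster statistical rate through a Fourier argument. Third, we prove matching lower bounds, and we show that no analysis of the method in [1] can reach these rates.

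**Paper organization.** Sec. 2 gives the setting and Sec. 3 two preliminary lemmas. Sec. 4 presents the method and Sec. 5 the statistical results. Sec. 6 revisits the examples of [1], Sec. 7 states the lower bounds and Sec. 8 concludes. The appendix discusses previous work and contains the remaining proofs.

## 2 Setting

Task $t\in\{1,\dots,T\}$ consists of a dataset $Z_t=(x_{t,i},y_{t,i})_{i=1}^n$ with inputs in $\mathcal X\subseteq\mathbb R^d$. Its empirical risk is $\mathcal R_{Z_t}(w)=\frac1n\sum_i\ell(\langle x_{t,i},w\rangle,y_{t,i})$. We put $N=nT$ and also index the points by $s=1,\dots,N$ in order of arrival. At round $s$ the learner sees $x_s$, predicts $\hat y_s$, and then sees $y_s$ and pays $\ell_s(\hat y_s)=\ell(\hat y_s,y_s)$.

The meta-parameters form a non-empty closed convex subset $\Theta$ of a finite-dimensional inner product space $\mathcal M$. The next two assumptions are those of [1].

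**Assumption 1** (Loss and regularizer). *Each $\ell(\cdot,y)$ is real-valued and convex. The function $f$ on $\mathbb R^d\times\mathcal M$ is proper, closed and jointly convex, and equals $+\infty$ for $\theta\notin\Theta$. For $\theta\in\Theta$, the function $f(\cdot,\theta)$ has minimum $0$ and is $1$-strongly convex w.r.t. a norm $\|\cdot\|_\theta$.*

**Assumption 2** (Meta-regularizer). *The function $F$ is closed, has domain $\Theta$ and minimum $0$, and is $1$-strongly convex w.r.t. a norm $|||\cdot|||$, the meta-norm.*

We call $(\mathcal X,f,F)$, with its norms, a *family*. It is *Euclidean* if the meta-norm comes from an inner product. Dual norms carry a subscript $*$. For $\theta\in\Theta$ we define the centre $b$ and the shape $\phi$ by

$$b(\theta)=\operatorname*{argmin}_w f(w,\theta),\qquad h(v,\theta)=f(b(\theta)+v,\theta),\qquad \phi(u,\theta)=\sup_v\{\langle u,v\rangle-h(v,\theta)\}.$$

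Let $\phi_\lambda(u,\theta)=\lambda\phi(u/\lambda,\theta)$. If $f^*$ is the conjugate of $f$ in its first argument, then

$$\lambda f^*(u/\lambda,\theta)=\langle u,b(\theta)\rangle+\phi_\lambda(u,\theta).\tag{1}$$

For $u$ in the span of $\mathcal X$, let $\|u\|_{\mathcal X}=\inf\{\sum_i|\alpha_i|:u=\sum_i\alpha_ix_i,\ x_i\in\mathcal X\}$.

**Assumption 3** (Lipschitz constants). *Each $\ell(\cdot,y)$ is $1$-Lipschitz. There are $G>0$, $B,S\ge0$ and $p\ge1$ such that, for all $x\in\mathcal X$, $u\in\operatorname{span}\mathcal X$ and $\theta,\theta'\in\Theta$,*

$$\|x\|_{\theta,*}\le G,\qquad|\langle x,b(\theta)-b(\theta')\rangle|\le B\,|||\theta-\theta'|||,\qquad|\phi(u,\theta)-\phi(u,\theta')|\le S\|u\|_{\mathcal X}^p\,|||\theta-\theta'|||.$$

This assumption names the constants needed to turn [1, Thm. 4] into a rate. The meta-subgradients there are subgradients in $\theta$ of the negative of Eq. (1), with $\|u\|_{\mathcal X}\le1$. Under Asm. 3 these functions are $(B+S\lambda^{1-p})$-Lipschitz. Conversely, suppose they are $M$-Lipschitz for every $\lambda$ and every such $u$. Letting $\lambda\to\infty$ shows that we may take $B=M$, and then $p=1$ and $S=2M$.

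Given a *budget* $r,D>0$, the average regret is

$$\mathrm{Reg}=\frac1N\sum_{s=1}^N\ell_s(\hat y_s)-\inf\Big\{\frac1T\sum_{t=1}^T\mathcal R_{Z_t}(\hat w_t):\ \frac1T\sum_{t=1}^Tf(\hat w_t,\theta)\le\frac{r^2}2,\ F(\theta)\le\frac{D^2}2\Big\},$$

where the infimum is over $(\hat w_t)_t$ and $\theta$. Our rates use the quantities

$$R=Gr,\qquad Q=(SDr^{2p-2})^{1/p},\qquad a=\frac R{\sqrt n},\qquad c=\frac Q{T^{1/(2p)}},\qquad\Delta_\nu=\min\big\{R,\ (a^\nu c^p)^{1/(p+\nu)}\big\},$$

for $\nu\in\{1,2\}$. In this notation, the optimally tuned bound of [1, Thm. 4] gives

$$\mathrm{Reg}=O\big(a\sqrt{1+\log n}+c+BD/\sqrt T\big).\tag{2}$$

That theorem also charges the learner for the regularizer at its own iterates. We study the prediction error, which is the goal set in [1, Eq. (1)].

**Example 1** (Bias). *Take $\Theta=\mathbb R^d$, $f(w,\theta)=\frac12\|w-\theta\|_2^2$ and $F=\frac12\|\cdot\|_2^2$. For inputs in the unit ball, $G=B=1$ and $S=0$.*

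**Example 2** (Feature map). *Let $\Theta$ be the set of positive semi-definite matrices of trace at most $1$. Take $f(w,\theta)=\frac12\langle w,\theta^\dagger w\rangle$ on the range of $\theta$, and $F=\frac12\|\cdot-\theta_0\|_F^2$ on $\Theta$, with $\theta_0\in\Theta$. Then $b\equiv0$ and $\phi(u,\theta)=\frac12\langle u,\theta u\rangle$. For inputs in the unit ball, $G=1$, $B=0$, $S=1/2$ and $p=2$.*

## 3 Preliminaries: centres, shapes and Mirror Descent

Every family combines the features of these two examples.

**Lemma 1** (Centre and shape). *Under Asm. 1, $b$ is affine on $\Theta$ and $h$ is jointly convex, with $h(v,\theta)\ge\frac12\|v\|_\theta^2$. The shape $\phi$ is non-negative and concave in $\theta$. In $u$, it is $1$-smooth w.r.t. $\|\cdot\|_{\theta,*}$ and vanishes at $0$.*

**Proof.** The set $\{f=0\}=\{f\le0\}$ is convex and is the graph of $b$. Hence $b$ is affine and $h$ is jointly convex. The lower bound on $h$ is strong convexity at the minimizer. The function $-\phi(u,\cdot)$ is a partial infimum of a jointly convex function, so it is convex. Taking $v=0$ gives $\phi\ge0$, and $h\geq 0$ gives $\phi(0,\theta)=0$. Finally, the conjugate of a closed $1$-strongly convex function is $1$-smooth w.r.t. the dual norm [11]. ∎

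We also recall the standard bound for lazy Mirror Descent, see [11].

**Lemma 2** (Mirror Descent). *Let $\psi$ be closed and $1$-strongly convex w.r.t. $\|\cdot\|$, with minimum $0$. Let $\eta>0$ and $v_s=\nabla\psi^*(-\frac1\eta\sum_{s'<s}g_{s'})$. Then, for every $v$,*

$$\sum_s\langle g_s,v_s\rangle-\frac1{2\eta}\sum_s\|g_s\|_*^2\ \le\ -\eta\psi^*\Big(-\frac1\eta\sum_sg_s\Big)\ \le\ \sum_s\langle g_s,v\rangle+\eta\psi(v).$$

**Proof.** The potential $\eta\psi^*(-\frac1\eta\sum_{s'\le s}g_{s'})$ starts at $0$. By smoothness, its increment at step $s$ is at most $-\langle g_s,v_s\rangle+\|g_s\|_*^2/(2\eta)$. Summing gives the first inequality. The second is the Fenchel–Young inequality. ∎

## 4 Method

We keep two copies of the meta-parameter. The copy $\vartheta$ sets the centre and is updated after every point, as the bias is in [6]. The copy $\theta$ sets the shape and is updated $m$ times per task, where $1\le m\le n$.

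To this end, we cut each task into $m$ consecutive blocks of length $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. The blocks are $I_1,\dots,I_{mT}$, with $k_j=|I_j|$. The inner algorithm restarts at each block.

---

**Algorithm 1** Meta-Learning on two time scales

**Input** $\lambda,\eta,\eta_0>0$ and $m$

**Initialization** $\vartheta_1=\theta_1=\nabla F^*(0)$

**For** $j=1$ to $mT$

- **For** $s\in I_j$
  - Set $v_s=\nabla_u\phi\big(-\frac1{\lambda k_j}\sum_{s'\in I_j,\,s'<s}g_{s'},\ \theta_j\big)$ and $w_s=b(\vartheta_s)+v_s$
  - Predict $\hat y_s=\langle x_s,w_s\rangle$ and set $g_s=\ell_s'x_s$, with $\ell_s'\in\partial\ell_s(\hat y_s)$
  - Take a subgradient $q_s$ of $\langle g_s,b(\cdot)\rangle$ at $\vartheta_s$
  - Update $\vartheta_{s+1}=\nabla F^*\big(-\frac1{\eta_0}\sum_{s'\le s}q_{s'}\big)$
- Set $u_j=-\frac1{k_j}\sum_{s\in I_j}g_s$ and take a subgradient $\nabla_j$ of $-\phi_\lambda(u_j,\cdot)$ at $\theta_j$
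- Update $\theta_{j+1}=\nabla F^*\big(-\frac1\eta\sum_{j'\le j}k_{j'}\nabla_{j'}\big)$

---

The method makes one pass over the data and stores only its iterates and running sums. Subgradients are taken relative to $\Theta$. A convex $K$-Lipschitz function on $\Theta$ extends to one on $\mathcal M$ by infimal convolution with $K|||\cdot|||$. Under Asm. 3 the subgradients therefore exist, and we choose them so that

$$|||q_s|||_*\le B,\qquad|||\nabla_j|||_*\le S\lambda^{1-p}.\tag{3}$$

**Proposition 3** (Cumulative error bound). *Let Asm. 1 and Asm. 2 hold, and suppose the subgradients in Alg. 1 exist. For all $(\hat w_t)_{t=1}^T$ and $\theta\in\Theta$,*

$$\begin{aligned}\sum_{s}\ell_s(\hat y_s)\le{}&n\sum_{t}\big\{\mathcal R_{Z_t}(\hat w_t)+\lambda f(\hat w_t,\theta)\big\}+\sum_j\frac1{2\lambda k_j}\sum_{s\in I_j}\|g_s\|_{\theta_j,*}^2\\&+\eta F(\theta)+\frac1{2\eta}\sum_jk_j^2|||\nabla_j|||_*^2+\eta_0F(\theta)+\frac1{2\eta_0}\sum_s|||q_s|||_*^2.\end{aligned}$$

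**Proof.** If round $s$ belongs to task $t$, convexity gives

$$\ell_s(\hat y_s)-\ell_s(\langle x_s,\hat w_t\rangle)\le\langle g_s,b(\vartheta_s)-b(\theta)\rangle+\langle g_s,v_s\rangle-\langle g_s,\hat w_t-b(\theta)\rangle.$$

The first term on the right is at most $\langle q_s,\vartheta_s-\theta\rangle$. By Lemma 2, its sum over $s$ is at most $\eta_0F(\theta)+\frac1{2\eta_0}\sum_s|||q_s|||_*^2$.

For the second term, apply the first inequality of Lemma 2 on block $j$, with $\psi=h(\cdot,\theta_j)$ and parameter $\lambda k_j$:

$$\sum_{s\in I_j}\langle g_s,v_s\rangle\le-k_j\phi_\lambda(u_j,\theta_j)+\frac1{2\lambda k_j}\sum_{s\in I_j}\|g_s\|_{\theta_j,*}^2.$$

For the third term, the definition of $\phi$ gives

$$-\sum_{s\in I_j}\langle g_s,\hat w_t-b(\theta)\rangle=k_j\langle u_j,\hat w_t-b(\theta)\rangle\le k_j\phi_\lambda(u_j,\theta)+\lambda k_jf(\hat w_t,\theta).$$

A last application of Lemma 2 yields

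$$\sum_jk_j\big\{\phi_\lambda(u_j,\theta)-\phi_\lambda(u_j,\theta_j)\big\}\le\sum_j\langle k_j\nabla_j,\theta_j-\theta\rangle\le\eta F(\theta)+\frac1{2\eta}\sum_jk_j^2|||\nabla_j|||_*^2.$$

We add these bounds, using that the block lengths within a task sum to $n$. ∎

Increasing $m$ makes the inner algorithm less accurate but gives the meta-algorithm more updates. Balancing the two effects gives our main upper bound.

**Theorem 4** (Regret bound). *Let Asm. 1–3 hold. With hyper-parameters depending only on $n,T,G,B,S,p,r,D$, Alg. 1 satisfies, on every data sequence,*

$$\mathrm{Reg}\le a+3\Delta_1+\frac{BD}{\sqrt{nT}}.$$

**Proof.** We have $\sum_jk_j^2\le2Nn/m$. Insert Eq. (3) in Prop. 3, optimize $\eta$ and $\eta_0$, and write $\varepsilon=\lambda r^2$. If $B$ or $S$ is zero, the corresponding subgradients vanish and their terms can be dropped. We obtain

$$\mathrm{Reg}\le\frac\varepsilon2+\frac{ma^2}{2\varepsilon}+\frac{\sqrt2\,c^p}{\varepsilon^{p-1}\sqrt m}+\frac{BD}{\sqrt N}.\tag{4}$$

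*Case $c\le a$.* Take $m=1$ and $\varepsilon=a$. The first three terms sum to at most $a+\sqrt2c$, and $c\le\Delta_1$.

*Case $c>a$ and $\Delta_1<R$.* Take $\varepsilon=\Delta_1>a$ and $m=\lceil\varepsilon^2/a^2\rceil$. Then $m\le n$, $m\le2\varepsilon^2/a^2$ and $\varepsilon^{p+1}=ac^p$. The first three terms sum to at most $(\frac12+1+\sqrt2)\varepsilon\le3\Delta_1$.

*Case $\Delta_1=R$.* Take $m=n$, so that $v_s=0$ for all $s$. In the first display of the proof of Prop. 3, Lemma 1 bounds the third term by $G\sqrt{2f(\hat w_t,\theta)}$. Jensen's inequality then gives $\mathrm{Reg}\le R+BD/\sqrt N$. ∎

Compared with Eq. (2), the logarithm has disappeared, the centre term is smaller by a factor $\sqrt n$, and $c$ is replaced by a weighted geometric mean of $a$ and $c$. In particular, for fixed $T$ the bound now tends to zero as $n\to\infty$.

## 5 Adaptation to the statistical setting

Now let tasks $\mu_1,\dots,\mu_T,\mu$ be drawn i.i.d. from an environment $\rho$. They generate datasets $Z_1,\dots,Z_T,Z$ of $n$ i.i.d. points each. We assume $\mathbb E|\ell(0,y)|<\infty$. As in [1], the risk $\mathcal R_\mu(w)=\mathbb E_{(x,y)\sim\mu}\ell(\langle x,w\rangle,y)$ is assumed to have minimizers, and $w_\mu$ is the one of least norm.

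The environment is *admissible* if $\mathbb Ef(w_\mu,\theta)\le r^2/2$ for some $\theta$ in $\Theta_D=\{F\le D^2/2\}$. An estimator $\hat w$ computed from $(Z_1,\dots,Z_T,Z)$ has excess transfer risk

$$\mathrm{Exc}(\hat w)=\mathbb E\,\mathcal R_\mu(\hat w)-\mathbb E\,\mathcal R_\mu(w_\mu).$$

We use two estimators. For the *online estimator*, draw $t$ uniformly from $\{1,\dots,T\}$, run Alg. 1 on $Z_1,\dots,Z_{t-1},Z$, and average the $n$ vectors played on $Z$.

For the *joint estimator*, put $Z_{T+1}=Z$ and return the component $w_{T+1}$ of a solution of the convex program

$$\min_{w_1,\dots,w_{T+1},\ \theta\in\Theta_D}\ \sum_{t=1}^{T+1}\big\{\mathcal R_{Z_t}(w_t)+2\lambda f(w_t,\theta)\big\}.\tag{5}$$

Among the solutions we take the one with least $F(\theta)$. This is a batch method. Both estimators let the meta-parameter adapt to the test dataset.

**Theorem 5** (Transfer risk bounds). *Let Asm. 1–3 hold and let $\rho$ be admissible.*

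1. *With the tuning of Thm. 4, the online estimator has $\mathrm{Exc}\le a+3\Delta_1+BD/\sqrt{nT}$.*
2. *If the family is Euclidean, the joint estimator with $\lambda=\max\{a,\Delta_2\}/r^2$ has $\mathrm{Exc}\le3a+11\Delta_2+2BD/\sqrt{nT}$.*

The proof is in App. B. Its second part rests on the following bound.

**Proposition 6** (Offset Rademacher average). *Let Asm. 1–3 hold for a Euclidean family. Fix inputs $x_{t,i}\in\mathcal X$ for $t\le T'$ and $i\le n$. Let $\epsilon_{t,i}$ be independent uniform signs and let $U_t=\frac1n\sum_i\epsilon_{t,i}x_{t,i}$. For every $\lambda>0$ and $k\in\{1,\dots,n\}$,*

$$\mathbb E\max_{\theta\in\Theta_D}\frac1{T'}\sum_t\lambda f^*(U_t/\lambda,\theta)\le\frac{BD}{\sqrt{nT'}}+\frac{G^2}{\lambda k}+\frac{2SD\lambda^{1-p}k}{n\sqrt{T'}}\,\mathbf 1_{k>1}.$$

**Proof.** By strong convexity, the compact set $\Theta_D$ lies within distance $D$ of $\theta_1=\operatorname{argmin}F$. We maximize the two terms of Eq. (1) separately.

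The map $\theta\mapsto\langle x_{t,i},b(\theta)\rangle$ is affine and $B$-Lipschitz on $\Theta$. Its gradient $\xi_{t,i}$ within the affine hull of $\Theta$, for the inner product of the meta-norm, thus has norm at most $B$. The centre contributes at most $D\,\mathbb E|||\frac1{nT'}\sum\epsilon_{t,i}\xi_{t,i}|||\le BD/\sqrt{nT'}$.

Let $\theta(\epsilon)$ maximize $\frac1{T'}\sum_t\phi_\lambda(U_t,\cdot)$ over $\Theta_D$, and let $\Phi$ be the expected maximum. Let $v_t(\epsilon)$ attain the supremum in $\phi_\lambda(U_t,\theta(\epsilon))=\sup_v\{\langle U_t,v\rangle-\lambda h(v,\theta(\epsilon))\}$.

*Subsampling.* Independently of $\epsilon$, draw a uniform task $t$ and a uniform $k$-subset $I$ of $\{1,\dots,n\}$. Put $A=\{t\}\times I$ and $U_A=\frac1k\sum_{i\in I}\epsilon_{t,i}x_{t,i}$. Since $\mathbb E_IU_A=U_t$,

$$\Phi=\mathbb E_A\mathbb E_\epsilon\big[\langle U_A,v_t(\epsilon)\rangle-\lambda h(v_t(\epsilon),\theta(\epsilon))\big].$$

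Fix $A$ and condition on the signs in $A$, which determine $U_A$. Let $\theta_A(\epsilon)$ be the resulting conditional expectation of $\theta(\epsilon)$. Jensen's inequality for the jointly convex function $h$ gives $\Phi\le\mathbb E\,\phi_\lambda(U_A,\theta_A(\epsilon))$.

*Removing the odd part.* Let $\theta_A^{\rm ev}(\epsilon)=\frac12(\theta_A(\epsilon)+\theta_A(-\epsilon))$ and $\bar\theta=\mathbb E\,\theta(\epsilon)$. Both belong to $\Theta$. The shape is concave and non-negative, and $\|U_A\|_{\mathcal X}\le1$. Hence

$$\phi_\lambda(U_A,\theta_A)\le2\phi_\lambda(U_A,\theta_A^{\rm ev})\le2\phi_\lambda(U_A,\bar\theta)+2S\lambda^{1-p}\,|||\theta_A^{\rm ev}-\bar\theta|||.\tag{6}$$

The point $\bar\theta$ is deterministic. Adding one sign at a time and using smoothness gives $\mathbb E\,\phi_\lambda(U_A,\bar\theta)\le G^2/(2\lambda k)$.

*Fourier expansion.* Write $\theta(\epsilon)=\sum_J\hat\theta_J\prod_{(t,i)\in J}\epsilon_{t,i}$. Parseval's identity gives $\sum_{J\ne\emptyset}|||\hat\theta_J|||^2\le D^2$. The function $\theta_A^{\rm ev}-\bar\theta$ retains exactly the non-empty sets $J\subseteq A$ of even size.

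If $k=1$, there are no such sets. Otherwise, every $J$ with $|J|\ge2$ satisfies

$$\Pr(J\subseteq A)\le\frac{k(k-1)}{T'n(n-1)}\le\frac{k^2}{T'n^2}.$$

Therefore $\mathbb E|||\theta_A^{\rm ev}-\bar\theta|||^2\le D^2k^2/(T'n^2)$. Taking expectations in Eq. (6) completes the proof. ∎

## 6 Examples

**Bias.** In Ex. 1 we have $\Delta_1=0$, and Thm. 4 gives $\mathrm{Reg}\le r/\sqrt n+D/\sqrt{nT}$. This rate is known from methods designed for the bias, see [6, 7]. It now follows from the general theorem, whereas Eq. (2) has $D/\sqrt T$.

**Feature map.** In Ex. 2 we may take $D=\sqrt2$. Since $\phi$ is quadratic, Prop. 3 holds with $\|g\|_{\theta,*}^2=\langle g,\theta g\rangle$. Let $\bar C$ be the expectation over $\mu\sim\rho$ of the operator norm of $\mathbb E_\mu xx^\top$. Given the current task, the inputs of block $j$ are independent of $\theta_j$, so $\mathbb E\langle g_s,\theta_jg_s\rangle\le\bar C$. For every $m$, after tuning $\lambda$ and $\eta$, the online estimator thus satisfies

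$$\mathrm{Exc}\le r\sqrt{\frac{m\bar C}n+\frac2{\sqrt{mT}}}.$$

The choice $m=1$ gives the $T^{-1/4}$ term of [1, Cor. 7], and larger values of $m$ reduce it. Analyses specific to the trace norm can do better for this particular family [9, 10]. The next section shows that no such improvement holds across the framework.

## 7 Lower bounds

We use the absolute loss. Learners may be randomized, may know the family and the budget, and need not predict linearly. The dimensions of the hard families grow with $n$ and $T$, in some cases exponentially in $n$. The upper bounds do not depend on these dimensions.

**Theorem 7** (Minimax lower bounds). *Fix any $n,T\ge1$, $p\ge1$, $G,r,D>0$ and $B,S\ge0$. Each statement below holds for some family satisfying Asm. 1–3 with these constants.*

1. *The family is Euclidean and every learner has, on some data sequence,*
$$\mathbb E\,\mathrm{Reg}\ge\max\big\{a,\ \Delta_1/9,\ BD/\sqrt{nT}\big\}.$$
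2. *Every estimator has, on some admissible environment,*
$$\mathrm{Exc}\ge\max\big\{a/6,\ \Delta_1/36,\ BD/(4\sqrt{nT})\big\}.$$
3. *The family is Euclidean and every estimator has, on some admissible environment,*
$$\mathrm{Exc}\ge\max\big\{a/6,\ \Delta_2/36,\ BD/(4\sqrt{nT})\big\}.$$

Thus Thm. 4 and both parts of Thm. 5 are optimal up to absolute constants. The coefficient $1$ of $a$ in Thm. 4 cannot be lowered. Part 1 and Thm. 5 together show that, for Euclidean families, converting a worst-case regret bound to the statistical setting loses a polynomial factor when $T\ll n$.

Call a learner *frozen* if it chooses $\theta_t\in\Theta$ before task $t$ and uses only vectors in $\operatorname{Dom}f(\cdot,\theta_t)$ during that task. The method of [1] is frozen for all values of its hyper-parameters.

**Proposition 8** (Frozen learners). *For any constants as in Thm. 7, there is a Euclidean family on which every frozen learner has, for some data sequence,*

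$$\mathbb E\,\mathrm{Reg}\ge\max\big\{\min\{R,c\}/6,\ BD/\sqrt T\big\}.$$

The dependence on $T$ in Eq. (2) is therefore a property of that method. Both results are proved in App. C.

## 8 Conclusion

We determined the minimax regret and transfer risk of Meta-Learning with a jointly convex regularizer, up to absolute constants. Optimality is over the whole framework, and individual families can be easier. As in [1], our tuning uses the budget of the comparator. We leave open the cost of adapting to an unknown budget, and whether a one-pass method attains the faster Euclidean statistical rate.

# Appendix

App. A compares our results with the literature. App. B proves Thm. 5, and App. C proves the results of Sec. 7.

## A Previous work

The framework is due to [1], as is the idea of computing a meta-subgradient from the last dual iterate of the inner algorithm. Our shape update applies that idea to blocks, with a constant inner step size. An earlier OWO method [2] aggregates representations by exponential weights.

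The methods in [3, 4, 5] minimize within-task regret bounds and update the meta-parameter once per task. For convex Lipschitz meta-losses, their meta-terms decay as $T^{-1/2}$. Faster decay in $T$ is obtained in [4] from curvature of the meta-loss, which Asm. 1–3 do not provide. Prop. 8 covers all such schemes whose inner algorithm stays in the domain of the regularizer.

The closest improvement of [1] is the aggressive method of [6]. It updates a bias after every point and obtains an $(nT)^{-1/2}$ meta-term up to logarithms, without tuning. Our centre update is taken from it, and Lemma 1 makes it applicable to every family. Related bounds for tasks of low variance appear in [7].

For feature maps, [8] improves the dependence on $T$ by absorbing $\lambda$ into the meta-parameter. The works [9, 10] treat trace norm classes with matrix-specific tools. None of these results covers a general jointly convex regularizer.

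Several of our tools are standard. Restarting on blocks is used for non-stationary problems in [15]. Conversion through a random task index appears in [2, 3]. Fourier expansions under random restrictions are covered in [13], and shattered trees in [14].

## B Proof of Thm. 5

**Part 1.** For each $t$, the tuple $(Z_1,\dots,Z_{t-1},\mu,Z)$ has the same law as $(Z_1,\dots,Z_{t-1},\mu_t,Z_t)$. Given $\mu_t$, each point of task $t$ is independent of the vector played on it. Convexity of the risk therefore gives $\mathbb E\,\mathcal R_\mu(\hat w)\le\frac1N\mathbb E\sum_s\ell_s(\hat y_s)$.

Now repeat the proof of Thm. 4 in expectation, with $\hat w_t=w_{\mu_t}$. The bounds used there are affine or concave in $f(\hat w_t,\theta)$, so the condition $\mathbb Ef(w_\mu,\theta)\le r^2/2$ suffices. Since $\mathbb E\,\mathcal R_{Z_t}(w_{\mu_t})=\mathbb E\,\mathcal R_\mu(w_\mu)$, the claim follows.

**Part 2.** Let $T'=T+1$. The objective in Eq. (5) is closed and convex. It has no direction of recession, because $\Theta_D$ is bounded and $f(\cdot,\theta)$ is strongly convex. Its solutions thus form a non-empty compact convex set, from which our rule selects a unique $((\hat w_t)_t,\hat\theta)$. The rule is symmetric in the tasks, so exchangeability gives

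$$\mathbb E\,\mathcal R_\mu(\hat w_{T'})=\frac1{T'}\,\mathbb E\sum_t\mathcal R_{\mu_t}(\hat w_t),\qquad\mu_{T'}=\mu.$$

Compare the optimal value in Eq. (5) with the value at $(w_{\mu_t})_t$ and the $\theta$ given by admissibility. This yields $\mathrm{Exc}\le\lambda r^2+\mathbb E\,\Gamma$, where

$$\Gamma=\sup_{(w_t),\,\theta\in\Theta_D}\frac1{T'}\sum_t\big\{\mathcal R_{\mu_t}(w_t)-\mathcal R_{Z_t}(w_t)-2\lambda f(w_t,\theta)\big\}.$$

Condition on the tasks and symmetrize with a ghost sample. Assigning half of the penalty to each sample gives

$$\mathbb E\,\Gamma\le2\,\mathbb E\sup_{(w_t),\,\theta\in\Theta_D}\frac1{T'}\sum_t\Big\{\frac1n\sum_i\epsilon_{t,i}\,\ell(\langle x_{t,i},w_t\rangle,y_{t,i})-\lambda f(w_t,\theta)\Big\}.$$

We use the contraction inequality with an offset [12]. It states that, if $|\alpha_i(\omega)-\alpha_i(\omega')|\le|\beta_i(\omega)-\beta_i(\omega')|$ for all $i,\omega,\omega'$, then for every function $\psi$,

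$$\mathbb E\sup_\omega\Big\{\psi(\omega)+\sum_i\epsilon_i\alpha_i(\omega)\Big\}\le\mathbb E\sup_\omega\Big\{\psi(\omega)+\sum_i\epsilon_i\beta_i(\omega)\Big\}.$$

We may thus replace each loss by $\langle x_{t,i},w_t\rangle$. The supremum over $w_t$ then equals $\lambda f^*(U_t/\lambda,\theta)$. With $\varepsilon=\lambda r^2$, Prop. 6 gives, for every $k\le n$,

$$\mathrm{Exc}\le\varepsilon+\frac{2R^2}{\varepsilon k}+\frac{4c^pk}{\varepsilon^{p-1}n}\mathbf 1_{k>1}+\frac{2BD}{\sqrt N}.$$

If $c\le a$, then $c\le\Delta_2\le a=\varepsilon$. With $k=n$, the first three terms sum to at most $3a+4\Delta_2$.

If $c>a$, then $\varepsilon=\Delta_2\in[a,R]$. Take $k=\lceil R^2/\varepsilon^2\rceil\le n$, so that the second term is at most $2\varepsilon$. If $\varepsilon=R$, the third term vanishes. Otherwise $\varepsilon^{p+2}=a^2c^p$ and $k/n\le2a^2/\varepsilon^2$, so the third term is at most $8\varepsilon$. The three terms sum to at most $11\Delta_2$. ∎

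## C Proofs of the lower bounds

### C.1 Shattering, rescaling and products

A family *shatters a tree of depth $k$ with margin $\delta$ and budget $(r_0,D_0)$* if there are inputs $x_\alpha$, indexed by the sign strings $\alpha$ of length less than $k$, with the following property. For each $\sigma\in\{\pm1\}^k$, some pair $(w_\sigma,\theta_\sigma)$ satisfies

$$f(w_\sigma,\theta_\sigma)\le r_0^2/2,\qquad F(\theta_\sigma)\le D_0^2/2,\qquad\langle x_{\sigma_{<i}},w_\sigma\rangle=\delta\sigma_i\quad(1\le i\le k).$$

It *shatters a basis of size $k$* if, in addition, $x_\alpha$ depends only on the length of $\alpha$, and these $k$ inputs form a basis of $\mathbb R^d$.

**Rescaling.** Consider a family with $b\equiv0$, constants $G_0,S_0$ and budget $(r_0,D_0)$. Let $R_0,Q_0$ be the associated quantities. Multiply $f$ by $(r/r_0)^2$ and $F$ by $(D/D_0)^2$, and their norms by $r/r_0$ and $D/D_0$. Multiply inputs and labels by $\beta>0$. The budget becomes $(r,D)$, and the two constants become

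$$\beta G_0\,r_0/r\qquad\text{and}\qquad\beta^pS_0\,(r_0/r)^{2p-2}D_0/D.$$

Margins and losses are multiplied by $\beta$. The new family satisfies Asm. 3 with the prescribed constants whenever

$$\beta R_0\le R,\qquad\beta Q_0\le Q.\tag{7}$$

**Products.** For a family with $b\equiv0$, the $P$-fold product has regularizers $\sum_{l\le P}f(w^l,\theta^l)$ and $\sum_{l\le P}F(\theta^l)$. Its norms are the $\ell_2$-sums of the original norms. Each of its inputs is an original input placed in one of the $P$ components.

Both the shape and $\|\cdot\|_{\mathcal X}$ are sums over the components. Since $p\ge1$, the product satisfies Asm. 1–3 with the same constants. It is Euclidean if the original family is.

**Lemma 9** (From one task to many). *Consider a family with $b\equiv0$, and shattering with margin $\delta$ and budget $(r_0,D_0)$.*

1. *If it shatters a tree of depth $n$, then on its $T$-fold product, with budget $(r_0,D_0\sqrt T)$, every learner has $\mathbb E\,\mathrm{Reg}\ge\delta$ on some sequence.*
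2. *If it shatters a basis of size $2n$, then on its $2T$-fold product, with budget $(r_0,D_0\sqrt{2T})$, every estimator has $\mathrm{Exc}\ge\delta/4$ on some admissible environment.*

**Proof.** Draw an independent uniform sign string $\sigma^l$ for each component. Let $\theta=(\theta_{\sigma^l})_l$, and let $\hat w_l$ equal $w_{\sigma^l}$ in component $l$ and zero elsewhere. Since $b\equiv0$, these vectors respect the stated budgets.

For part 1, task $t$ follows the path $\sigma^t$ in component $t$, with labels $\delta\sigma_i^t$. The comparator has zero loss. Each label is $\pm\delta$ with equal probability given the past and the current input, so each prediction costs at least $\delta$ in expectation.

For part 2, let $\mu_l$ be uniform on the basis in component $l$, with labels $\delta\sigma_i^l$. Let $\rho$ be uniform on these $2T$ tasks. Then $w_{\mu_l}=\hat w_l$ has zero risk, and $\rho$ is admissible. With probability at least $1/2$, the test task is not among the training tasks. Independently, with probability at least $1/2$, a fresh input of the test task does not occur in $Z$. When both events occur, its label is independent of the data.

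In both parts, some realization of the signs attains the average. ∎

### C.2 A construction of regularizers

**Lemma 10** (Regularizers from features). *Let $\gamma>0$, let $\Theta$ be compact and convex, and let $\chi:\mathbb R^d\to\mathcal M$. Suppose that:*

- *(i) for each $\theta\in\Theta$, the function $\langle\theta,\chi(\cdot)\rangle$ is convex, non-negative, zero at $0$ and $1$-smooth w.r.t. $\|\cdot\|_1$;*
- *(ii) $|||\chi(v)|||_*\le\kappa\big(\frac12\|v\|_2^2+\gamma\|v\|_1\big)$ for all $v$.*

*Put $\Psi_\theta(v)=\frac12\|v\|_2^2+\langle\theta,\chi(v)\rangle$ and define*

$$f(w,\theta)=\Psi_\theta^*(w)+\|w\|_\infty/\gamma\qquad\text{if }\|w\|_\infty\le\gamma\text{ and }\theta\in\Theta,$$

*with $f=+\infty$ otherwise. For $\mathcal X=\{e_1,\dots,e_d\}$ and every $p\ge1$, Asm. 1 and Asm. 3 hold with $b\equiv0$, $G=\sqrt2$ and $S=2\kappa\gamma^p$. Moreover, $f(w,\theta)\le3/2$ whenever $\theta\in\Theta$ and*

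$$\|w\|_\infty\le\gamma,\qquad\langle\theta,\chi(v)\rangle\ge\langle v,w\rangle-\tfrac12\quad\text{for all }v.\tag{8}$$

**Proof.** The function $\Psi_\theta^*(w)$ is a supremum of affine functions of $(w,\theta)$, so $f$ is closed and jointly convex. We have $0\le\Psi_\theta^*(w)\le\frac12\|w\|_2^2$, so $f(\cdot,\theta)$ has minimum $0$ at $w=0$.

Since $\Psi_\theta$ is convex and $2$-smooth w.r.t. $\|\cdot\|_1$, its conjugate is $1$-strongly convex w.r.t. $\|\cdot\|_\infty/\sqrt2$. The same holds for $f(\cdot,\theta)$, which gives $G=\sqrt2$. Eq. (8) implies $\Psi_\theta^*(w)\le1/2$, and hence $f(w,\theta)\le3/2$.

It remains to bound $S$. Here $\|\cdot\|_{\mathcal X}=\|\cdot\|_1$. Since $\Psi_\theta^*$ is finite, the conjugate of $f(\cdot,\theta)$ is the exact infimal convolution

$$\phi(u,\theta)=\min_v\big\{\Psi_\theta(v)+(\gamma\|u-v\|_1-1)_+\big\}.$$

If $\gamma\|u\|_1\le1$, this is zero for every $\theta$. Otherwise, let $v$ be the minimizer at $\theta$. Comparison with $v=0$ gives $\frac12\|v\|_2^2+\gamma\|u-v\|_1\le\gamma\|u\|_1$, and so $\frac12\|v\|_2^2+\gamma\|v\|_1\le2\gamma\|u\|_1$. Using the same $v$ at $\theta'$, we get

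$$\phi(u,\theta')-\phi(u,\theta)\le\langle\theta'-\theta,\chi(v)\rangle\le2\kappa\gamma\|u\|_1\,|||\theta'-\theta|||\le2\kappa(\gamma\|u\|_1)^p\,|||\theta'-\theta|||.$$

Exchanging $\theta$ and $\theta'$ finishes the proof. ∎

**Lemma 11** (Three hard families). *Let $k\ge1$ and $0<\gamma\le1/3$. Lemma 10 yields families with the following properties, each with margin $\gamma$ and some budget $(\sqrt3,D_0)$.*

1. *A Euclidean family shatters a tree of depth $k$, with $\kappa D_0\le\gamma\sqrt k$.*
2. *A family shatters a basis of size $k$, with $\kappa D_0\le3\gamma\sqrt k$.*
3. *A Euclidean family shatters a basis of size $k$, with $\kappa D_0\le\gamma^2k$.*

**Proof.** Let $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise. This function is convex, $1$-Lipschitz and $1$-smooth. It satisfies $z-\frac12\le H(z)\le z^2/2$ and $|H'(z)|\le\sqrt{|z|}$.

*1. Flows on a tree.* Index the coordinates of $\mathbb R^d$ by the sign strings of length $0,\dots,k-1$, and let $x_\alpha=e_\alpha$. Index those of $\mathcal M$ by the strings of length $1,\dots,k$. Let $w_\sigma=\gamma\sum_i\sigma_ie_{\sigma_{<i}}$, and let $\theta_\sigma$ be the indicator vector of the non-empty prefixes of $\sigma$. Take $\Theta=\operatorname{conv}\{\theta_\sigma\}$, the meta-norm $\|\cdot\|_2$ and $F=\frac12\|\cdot\|_2^2$ on $\Theta$, shifted to have minimum $0$. Then $D_0=\sqrt k$ is a valid budget.

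For a non-empty string $\alpha$, let $\alpha^-$ be $\alpha$ without its last sign. Put

$$z_\alpha(v)=\gamma\sum_{i\le|\alpha|}\alpha_iv_{\alpha_{<i}},\qquad\chi(v)_\alpha=H(z_\alpha(v))-H(z_{\alpha^-}(v)),$$

with $z_\emptyset=0$. Telescoping gives $\langle\theta_\sigma,\chi(v)\rangle=H(\langle v,w_\sigma\rangle)$. This implies Eq. (8) and, by taking convex combinations, condition (i).

Every $z_\alpha(v)$ has absolute value at most $\gamma\|v\|_1$, so $|\chi(v)_\alpha|\le\gamma|v_{\alpha^-}|\sqrt{\gamma\|v\|_1}$. Each string has two children. Therefore

$$\|\chi(v)\|_2\le\gamma\sqrt2\,\|v\|_2\sqrt{\gamma\|v\|_1}\le\gamma\big(\tfrac12\|v\|_2^2+\gamma\|v\|_1\big),$$

and (ii) holds with $\kappa=\gamma$.

*2. Distributions on the cube.* Let $d=k$ and $w_\sigma=\gamma\sigma$. Index the coordinates of $\mathcal M$ by $\tau\in\{\pm1\}^k$, and put

$$\theta_\sigma(\tau)=\prod_i\frac{1+\gamma\sigma_i\tau_i}2,\qquad\Theta=\operatorname{conv}\{\theta_\sigma\},\qquad F(\theta)=\sum_\tau\theta(\tau)\log(2^k\theta(\tau)).$$

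The uniform distribution lies in $\Theta$, so $\min F=0$. Define the meta-norm through its dual,

$$|||\xi|||_*^2=\max_\sigma\sum_\tau\theta_\sigma(\tau)\xi(\tau)^2.$$

For $\theta\in\Theta$ and $\omega\in\mathcal M$, the Cauchy–Schwarz inequality gives $\langle\omega,\xi\rangle^2\le|||\xi|||_*^2\sum_\tau\omega(\tau)^2/\theta(\tau)$. The last sum is the Hessian form of $F$ at $\theta$, so $F$ is $1$-strongly convex. Bounding relative entropy by the chi-square divergence in each coordinate gives $F(\theta_\sigma)\le k\gamma^2$. We may thus take $D_0=\gamma\sqrt{2k}$.

Let $\chi(v)_\tau=H(\langle v,\tau\rangle)$. Condition (i) holds because $\|\tau\|_\infty=1$. Eq. (8) holds because $\theta_\sigma$ has mean $w_\sigma$.

Under $\theta_\sigma$, write $\langle v,\tau\rangle=\gamma\langle v,\sigma\rangle+\zeta$, where $\zeta=\sum_iv_i(\tau_i-\gamma\sigma_i)$. The variables $\tau_i-\gamma\sigma_i$ are independent and centred, with variance at most $1$ and absolute value at most $4/3$. Their fourth moments are below $3$, so $\mathbb E\zeta^4\le3\|v\|_2^4$. Since $0\le H(\langle v,\tau\rangle)\le\gamma\|v\|_1+\zeta^2/2$, we obtain

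$$|||\chi(v)|||_*\le\gamma\|v\|_1+\tfrac{\sqrt3}2\|v\|_2^2.$$

Hence (ii) holds with $\kappa=\sqrt3$, and $\kappa D_0=\gamma\sqrt{6k}$.

*3. Feature maps.* Let $d=k$, $w_\sigma=\gamma\sigma$ and $\theta_\sigma=w_\sigma w_\sigma^\top$. Take $\Theta=\operatorname{conv}(\{0\}\cup\{\theta_\sigma\})$, the Frobenius meta-norm, $F=\frac12\|\cdot\|_F^2$ on $\Theta$ and $\chi(v)=\frac12vv^\top$. Then $\langle\theta_\sigma,\chi(v)\rangle=\frac12\langle v,w_\sigma\rangle^2$, which gives (i) and Eq. (8). Condition (ii) holds with $\kappa=1$, and $D_0=\gamma^2k$. ∎

### C.3 Proof of Thm. 7

It suffices to give one family for each term of the maximum. Terms equal to zero need no proof.

**The term $\Delta_\nu$.** Let $\nu=1$ in parts 1 and 2, and $\nu=2$ in part 3. Take the family with the same number in Lemma 11, with $\gamma=\Delta_\nu/(3R)\le1/3$, and form the product in Lemma 9. In all three cases $k\le2n$, there are at most $2T$ components, and $\kappa D_0\le(3\gamma\sqrt k)^\nu$. The product thus has $R_0=\sqrt6\le3$ and

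$$Q_0^p\le2\kappa\gamma^p\cdot D_0\sqrt{2T}\cdot3^{p-1}\le(3\gamma)^{p+\nu}(2n)^{\nu/2}\sqrt{2T}.$$

Rescale with $\beta=R/3$. Since $\Delta_\nu^{p+\nu}\le a^\nu c^p$ and $2^{(\nu+1)/2}\le3\le3^p$,

$$(\beta Q_0)^p\le\frac{2^{(\nu+1)/2}}{3^p}\cdot\frac{\Delta_\nu^{p+\nu}\sqrt T}{a^\nu}\le c^p\sqrt T=Q^p.$$

So Eq. (7) holds. The margin is $\beta\gamma=\Delta_\nu/9$, and Lemma 9 gives the three claimed bounds.

**The term $a$.** Let $\Theta$ be a single point, $f=\frac12\|w\|_2^2$ and $\mathcal X=\{Ge_1,\dots,Ge_k\}$. The vectors $w_\sigma=r\sigma/\sqrt k$ shatter this basis with margin $R/\sqrt k$. Lemma 9 gives regret at least $a$ for $k=n$, and excess risk at least $a/(4\sqrt2)\ge a/6$ for $k=2n$.

**The centre term.** Let $\Theta=\mathbb R^k$, $F=\frac12\|\cdot\|_2^2$ and $\mathcal X=\{Be_1,\dots,Be_k\}$. Let $f(w,\theta)$ be $0$ if $w=\theta$ and $+\infty$ otherwise. Then $b(\theta)=\theta$ and $\phi\equiv0$. The function $f(\cdot,\theta)$ is strongly convex w.r.t. every norm, so any $G>0$ is valid.

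The vectors $w_\sigma=\theta_\sigma=D\sigma/\sqrt k$ shatter the basis with margin $BD/\sqrt k$. Draw $\sigma$ uniformly. For the regret, take $k=N$ and present each input once. This gives $BD/\sqrt N$.

For the transfer risk, take $k=4N$ and let $\rho$ be concentrated on the single task that is uniform on the labelled basis. The estimator sees at most $2N$ inputs, so a fresh input is unseen with probability at least $1/2$. This gives $BD/(4\sqrt N)$. ∎

### C.4 Proof of Prop. 8

For the centre term, use the last family of App. C.3 with $k=T$. Task $t$ repeats the point $(Be_t,\ \sigma_tBD/\sqrt T)$. A frozen learner predicts with $\theta_t$ throughout the task, and $\theta_t$ is independent of $\sigma_t$. Its expected average loss is at least $BD/\sqrt T$, while the comparator has zero loss.

For the other term, let $d=4T$, $\mathcal X=\{e_1,\dots,e_d\}$, $\Theta=\{\theta\ge0:\|\theta\|_2\le\sqrt T\}$ and $F=\frac12\|\cdot\|_2^2$ on $\Theta$. Put

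$$f(w,\theta)=\tfrac12\|w\|_2^2+\|w\|_\infty\qquad\text{if }\theta\in\Theta\text{ and }|w_l|\le\theta_l\text{ for all }l,$$

with $f=+\infty$ otherwise. Asm. 1 holds with $b\equiv0$, and $G_0=1$.

The shape vanishes when $\|u\|_1\le1$. Clipping a vector from the box of $\theta$ to that of $\theta'$ moves each coordinate by at most $\|\theta-\theta'\|_2$ and does not increase its penalty. Hence $\phi(u,\cdot)$ is $\|u\|_1$-Lipschitz. These two facts give $S_0=1$ for every $p\ge1$.

Task $t$ repeats the point $(e_{l_t},1)$, where the indices $l_t$ are independent and uniform. The vectors $\hat w_t=e_{l_t}$ have zero loss. With $\theta$ the indicator vector of $\{l_1,\dots,l_T\}$, they respect the budget $(\sqrt3,\sqrt T)$.

During task $t$, a frozen learner predicts at most $(\theta_t)_{l_t}$, whose expectation is at most $\sqrt{T/d}=1/2$. Its expected regret is therefore at least $1/2$. Finally, $R_0\le3$ and $Q_0\le3T^{1/(2p)}$, so $\beta=\min\{R,c\}/3$ satisfies Eq. (7). Rescaling gives the bound $\min\{R,c\}/6$. ∎
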